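# Graph Aggregation, One Vertex at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph aggregation rule is *independent of irrelevant sources* (IIS) if the collective successors of each vertex depend only on its individual successors. Endriss and Grandi introduced this axiom, but their impossibility theorems assume that every edge is decided separately. We ask whether these theorems survive under IIS, for finite graphs with at least three vertices. For equivalence relations they do not. We define the *doubling rule* for consensus clustering and compare it with all IIS rules that treat agents and vertices symmetrically. On every profile, its outcome is at least as coarse and at least as close to the input as that of any such rule, unless that rule returns a single cluster. We characterise the unanimous rules in this class, and prove a sharp bound on how often an arbitrary IIS rule can return a cluster that fails the doubling condition. For orders, unanimous and grounded IIS rules remain very limited. Those for weak orders are dictatorships. Anonymous ones for preorders agree with the intersection rule at every vertex with two unanimously rejected outgoing edges.

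## 1 Introduction

Suppose several agents have each clustered the same dataset, and we want to know the consensus cluster of one data point $x$. We ask every agent which points she groups with $x$, and we ask nothing else. Can we combine the answers so that the clusters obtained for different points always fit together into a partition? The same question arises for other kinds of graphs. In preference aggregation, we may want to find what $x$ is collectively at least as good as, knowing only what each voter considers it at least as good as. In epistemic logic, we may want the knowledge of a group at a world to be fixed by the knowledge of its members at that world.

In their framework for graph aggregation, Endriss and Grandi (2017) call this requirement *independence of irrelevant sources* (IIS). They use it to describe their successor-approval rules, but do not study its consequences for collective rationality. Their Oligarchy Theorem and Dictatorship Theorem rest on the stronger axiom of *independence of irrelevant edges* (IIE). For unanimous and grounded IIE rules, these theorems leave only oligarchies for equivalence relations and preorders, and only dictatorships for weak orders. In this paper, we ask what becomes of these three conclusions under IIS. As in those theorems, there are at least three vertices throughout.

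Our main results concern equivalence relations. Call a set of vertices *stable* if fewer than half of the agents split it, and if adding any further vertex more than doubles the number of agents who do. The maximal stable sets always form a partition. The rule returning this partition is IIS, and it keeps every cluster reported by a strict majority. We show that the doubling condition is forced by IIS. Take any IIS rule and any unstable set, other than a singleton or the set of all vertices. If agents and vertices are relabelled at random, then the rule returns that set with probability at most $1/2$. We obtain a sharp form of this bound from a theorem on cross-intersecting families. As a consequence, we characterise all unanimous IIS rules that ignore the names of agents and vertices. The doubling rule is the coarsest of them, apart from outcomes consisting of a single cluster.

For orders, we prove two impossibility theorems, both for unanimous and grounded rules. Every IIS rule for weak orders is a dictatorship. Every IIS rule for preorders gives some agent a veto at each vertex with two unanimously rejected outgoing edges, and for three or more agents one such edge is not enough. Thus preorders and equivalence relations, which behave alike under IIE, come apart under IIS.

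The oligarchy theorem for equivalence relations goes back to Mirkin (1975) and Fishburn and Rubinstein (1986). Filmus (2026) has determined all IIE rules in this domain without assuming unanimity, and has proved an approximate version. Chambers and Miller (2011) derive oligarchies from a separability axiom instead. Maniquet and Mongin (2016) do aggregate object by object, but in their model each object is assigned to one of several named categories. For orders, the closest results, besides those of Endriss and Grandi, are due to Arrow (1963), Weymark (1984), and Pini et al. (2009), who all use pairwise independence. IIS is an instance of the relevance-based independence of Dietrich (2015), and related conditions on indifference surfaces are studied by Fleurbaey et al. (2005). Our rule has two antecedents in cluster analysis: the retention of majority clusters (Margush and McMorris, 1981) and the hierarchy of well-separated sets due to Apresjan (see Bryant and Berry, 2001). We know of no earlier treatment of the doubling condition, or of collective rationality under IIS.

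Section 2 introduces the model. Section 3 deals with equivalence relations and Section 4 with orders. Section 5 discusses two applications, and Section 6 concludes.

## 2 The Model

In this section, we recall the parts of the framework of Endriss and Grandi (2017) that we need, and we add one symmetry axiom.

### 2.1 Basic Notation and Terminology

Let $V$ be a finite set of vertices with $|V|\geq 3$, and let $\mathcal N=\{1,\dots,n\}$ be a set of $n\geq 2$ agents. A *graph* is a set $E\subseteq V\times V$. We call $E(x)=\{y\mid (x,y)\in E\}$ the *row* of $x$. We abbreviate $S\cup\{z\}$ and $S\setminus\{z\}$ as $S+z$ and $S-z$.

A *preorder* is a reflexive and transitive graph. A *weak order* is a complete preorder, and an *equivalence relation* is a symmetric one. We identify an equivalence relation with its partition into classes, and write $\Delta$ for the partition into singletons.

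**Definition 1.** Let $P$ be a class of graphs. A **rule for $P$** is a function $F:P^n\to P$. Its arguments $\boldsymbol E=(E_1,\dots,E_n)$ are called *profiles*.

A rule that is defined on all graphs and is collectively rational with respect to $P$ restricts to a rule for $P$. We impose axioms only on this restriction. We write $F_\cap(\boldsymbol E)$ for $E_1\cap\dots\cap E_n$, and $F_{\mathit{maj}}(\boldsymbol E)$ for the set of edges accepted by more than $n/2$ agents. An *oligarchy* always returns the intersection of the graphs of a fixed nonempty coalition. It is a *dictatorship* if that coalition has one member.

### 2.2 Axiomatic Properties

A rule is IIE if its decision on an edge depends only on which agents accept that edge. This implies the following axiom.

**Definition 2.** A rule $F$ is **IIS** if, for all profiles $\boldsymbol E,\boldsymbol E'$ and vertices $x$, we have $F(\boldsymbol E)(x)=F(\boldsymbol E')(x)$ whenever $E_i(x)=E'_i(x)$ for every agent $i$.

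**Definition 3.** A rule $F$ is **unanimous** if $F(\boldsymbol E)\supseteq\bigcap_i E_i$ for all profiles, and **grounded** if $F(\boldsymbol E)\subseteq\bigcup_i E_i$ for all profiles.

A *relabelling* is a pair $\gamma=(\pi,\sigma)$ of permutations of $V$ and of $\mathcal N$. It acts on sets of vertices and on graphs through $\pi$, and on profiles by $(\gamma\boldsymbol E)_{\sigma(i)}=\pi E_i$.

**Definition 4.** A rule $F$ is **anonymous** if permuting the agents never changes the outcome. It is **fair** if $F(\gamma\boldsymbol E)=\gamma F(\boldsymbol E)$ for all profiles $\boldsymbol E$ and relabellings $\gamma$.

So a fair rule ignores the names of both agents and vertices. We do not impose the neutrality axiom of Endriss and Grandi, which requires any two edges with the same supporters to be treated alike.

## 3 Possibility Results for Equivalence Relations

In this section, all profiles consist of equivalence relations. We first define the doubling rule. We then show what information an IIS rule can use, derive a bound that applies to every such rule, and deduce our characterisation results.

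### 3.1 Stable Sets and the Doubling Rule

Fix a profile. An agent *keeps* a nonempty set $S\subseteq V$ if $S$ lies inside one of her classes, and *splits* it otherwise. Let $s(S)$ be the number of agents who split $S$. This number cannot decrease when $S$ grows. An agent who keeps two intersecting sets also keeps their union, so

$$s(S\cup T)\leq s(S)+s(T)\qquad\text{whenever } S\cap T\neq\emptyset. \tag{1}$$

**Definition 5.** A nonempty set $S\subseteq V$ is **stable** if $s(S)<n/2$ and
$$s(S+z)>2\,s(S)\qquad\text{for every } z\in V\setminus S.$$

For $S\neq V$, the first condition follows from the second. The second describes one vote for each outsider $z$: the agents who keep $S$ but separate it from $z$ must outnumber those who split $S$.

**Lemma 1 (Hierarchy Lemma).** *Any two stable sets are nested or disjoint, and every class of $F_\cap(\boldsymbol E)$ is stable.*

*Proof.* Suppose stable sets $S$ and $T$ intersect and neither contains the other. Then $s(S\cup T)$ exceeds both $2s(S)$ and $2s(T)$, contradicting (1). If $S$ is a class of $F_\cap(\boldsymbol E)$, then $s(S)=0$ and $s(S+z)\geq 1$ for every $z\notin S$. ∎

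Hence the maximal stable sets partition $V$.

**Definition 6.** The **doubling rule** $F^\star$ returns the partition into maximal stable sets.

**Example 1 (The doubling rule).** Five agents report the partitions

$$abc\,|\,xyz,\qquad abcx\,|\,yz,\qquad abcy\,|\,x\,|\,z,\qquad abcz\,|\,xy,\qquad a\,|\,b\,|\,c\,|\,xyz .$$

Their intersection is $\Delta$. The majority graph contains $(x,y)$ and $(y,z)$ but not $(x,z)$, so it is not transitive. The set $\{a,b,c\}$ is split by one agent and each of its proper supersets by at least four, so it is a maximal stable set. The sets $\{x,y\}$ and $\{y,z\}$ are split by two agents, while $\{x,z\}$ and $\{x,y,z\}$ are split by three. None of these four sets is stable. So the outcome is $abc\,|\,x\,|\,y\,|\,z$, although only one agent reports $\{a,b,c\}$ as a class.

**Theorem 2 (Possibility Theorem).** *The doubling rule is a unanimous, grounded, fair, and IIS rule for equivalence relations. It satisfies $F_\cap(\boldsymbol E)\subseteq F^\star(\boldsymbol E)\subseteq F_{\mathit{maj}}(\boldsymbol E)$. Every set that is a class for more than $n/2$ agents is a class of $F^\star(\boldsymbol E)$.*

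*Proof.* Fairness is immediate from the definition. If $x\in S$, then agent $i$ keeps $S$ exactly when $S\subseteq E_i(x)$. So the rows of $x$ determine which sets containing $x$ are stable, and this gives IIS. The first inclusion follows from Lemma 1, and the second from the condition $s(S)<n/2$. Together they give unanimity and groundedness.

Finally, let $S$ be a class for $m>n/2$ agents. Then $s(S)<n/2$, and $s(S+z)\geq s(S)+m>2s(S)$ for all $z\notin S$. So $S$ is stable. Every proper superset is split by at least $m$ agents and is therefore unstable. ∎

For $n\geq 3$, the last property shows that no agent has a veto, so $F^\star$ is not an oligarchy.

### 3.2 Views

IIS refers to single vertices. We now reformulate it in terms of clusters.

**Definition 7.** The **view** of a nonempty set $S$ in a profile is the $n$-tuple whose $i$th entry is the class of agent $i$ containing $S$ if she keeps $S$, and $\emptyset$ if she splits $S$.

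The view determines whether $S$ is stable: $s(S)$ is the number of empty entries, and $s(S+z)$ is the number of entries not containing $z$. It contains no information on *how* an agent splits $S$.

**Lemma 3 (View Lemma).** *A rule $F$ for equivalence relations is IIS if and only if, for every nonempty set $S$, whether $S$ is a class of $F(\boldsymbol E)$ depends only on the view of $S$ in $\boldsymbol E$.*

*Proof.* ($\Leftarrow$) The rows of $x$ determine the view of every set containing $x$, and thus the collective class of $x$.

($\Rightarrow$) For any $x\in S$, the set $S$ is a class of $F(\boldsymbol E)$ exactly when $F(\boldsymbol E)(x)=S$. So a change of profile that preserves all rows of some vertex of $S$ does not affect whether $S$ is a class.

Suppose agent $j$ splits $S$, and choose $x,y\in S$ with $y\notin E_j(x)$. First replace $E_j$ by the partition consisting of $E_j(x)$ and singletons. This preserves the rows of $x$. Then replace that partition by $\Delta$. This preserves the rows of $y$. In this way, we can give $\Delta$ to every agent who splits $S$, without affecting whether $S$ is a class. If we do so in two profiles with the same view of $S$, then the resulting profiles have the same rows at every vertex of $S$. The claim follows. ∎

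### 3.3 A Bound for All IIS Rules

An IIS rule can return an unstable set, as any dictatorship shows. We will see that it can do so only by relying on the names of agents or vertices. To measure this, let

$$p_F(S,\boldsymbol E)=\Pr_\gamma\big[\gamma S\text{ is a class of }F(\gamma\boldsymbol E)\big],$$

where $\gamma$ is a uniformly random relabelling. We use the following generalisation of the Erdős–Ko–Rado Theorem. A short proof is given by Frankl (2021, Theorem 7.1).

**Theorem 4 (Hilton, 1977).** *Let $1\leq a\leq \ell/2$, and let $\mathcal A_1,\dots,\mathcal A_k$ be possibly empty families of $a$-element subsets of an $\ell$-element set. If every member of $\mathcal A_u$ intersects every member of $\mathcal A_v$ whenever $u\neq v$, then*
$$\sum_{u=1}^k|\mathcal A_u|\leq\max\left\{\binom{\ell}{a},\;k\binom{\ell-1}{a-1}\right\}.$$

The next theorem assumes no axiom other than IIS.

**Theorem 5 (Doubling Theorem).** *Let $F$ be an IIS rule for equivalence relations. Let $\boldsymbol E$ be a profile, $S$ a set with $|S|\geq 2$, and $z\notin S$ a vertex with $s(S+z)\leq 2s(S)$. Then, reading $0/0$ as $0$,*
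$$p_F(S,\boldsymbol E)\;\leq\;\max\left\{\frac1{|S|+1},\;\frac{s(S+z)-s(S)}{s(S+z)}\right\}\;\leq\;\frac12 .$$

*Proof.* Let $T=S+z$ and $k=|T|\geq 3$. Let $M$ be the coalition of agents who split $T$, and let $A\subseteq M$ consist of those members who keep $S$. Write $\ell=|M|=s(T)$ and $a=|A|=s(T)-s(S)$. Our assumption says that $a\leq \ell/2$, which gives the second inequality.

For every $u\in T$ and every $a$-element set $B\subseteq M$, fix a relabelling $\gamma_{u,B}$ as follows. On vertices, it exchanges $u$ and $z$, and is the identity if $u=z$. On agents, it maps $A$ onto $B$ and fixes everyone outside $M$. Then $\gamma_{u,B}S=T-u$, and in the profile $\gamma_{u,B}\boldsymbol E$:

- every agent outside $M$ has the same class containing $T$ as in $\boldsymbol E$;
- every agent in $B$ has a class that contains $T-u$ but not $u$;
- every agent in $M\setminus B$ splits $T-u$.

Now take distinct $u,u'\in T$ and disjoint $a$-element sets $B,B'\subseteq M$. Construct a profile $\boldsymbol H$ in which the agents outside $M$ report as in $\boldsymbol E$, those in $B$ as in $\gamma_{u,B}\boldsymbol E$, those in $B'$ as in $\gamma_{u',B'}\boldsymbol E$, and all others report $\Delta$.

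The set $T-u$ contains both $u'$ and some vertex of $T-u-u'$. Hence it is split by every agent in $B'$, as well as by $\Delta$. So $T-u$ has the same view in $\boldsymbol H$ as in $\gamma_{u,B}\boldsymbol E$. Likewise, $T-u'$ has the same view in $\boldsymbol H$ as in $\gamma_{u',B'}\boldsymbol E$. These equalities persist if we apply a further relabelling $\eta$ to all sets and profiles involved.

For such an $\eta$ and for $u\in T$, define
$$\mathcal A^\eta_u=\{B\subseteq M : |B|=a\text{ and }\eta(T-u)\text{ is a class of }F(\eta\gamma_{u,B}\boldsymbol E)\}.$$
Suppose that $B\in\mathcal A^\eta_u$ and $B'\in\mathcal A^\eta_{u'}$ are disjoint, with $u\neq u'$. By Lemma 3, both $\eta(T-u)$ and $\eta(T-u')$ are then classes of $F(\eta\boldsymbol H)$. This is impossible, as they are distinct and intersect. So, for $a\geq 1$, Theorem 4 gives
$$\frac{\sum_{u\in T}|\mathcal A^\eta_u|}{k\binom{\ell}{a}}\leq\max\left\{\frac1k,\frac a\ell\right\}. \tag{2}$$
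For $a=0$, at most one of the families can contain the empty set, so (2) holds as well.

Finally, choose $\eta$ uniformly at random. For fixed $u$ and $B$, the relabelling $\eta\gamma_{u,B}$ is uniform too, so $B\in\mathcal A^\eta_u$ with probability $p_F(S,\boldsymbol E)$. Hence the left-hand side of (2) has expectation $p_F(S,\boldsymbol E)$. ∎

**Example 2 (Sharpness).** Let $V=S+z$ and $1\leq a\leq\ell/2$, with $\ell\leq n$. Suppose $a$ agents report $\{S,\{z\}\}$, another $\ell-a$ report $\Delta$, and the rest report $V\times V$. Each of the two terms in the bound is attained by a unanimous and grounded IIS rule.

First, copy the graph of the first agent who does not report $V\times V$, and return $V\times V$ if there is none. This agent can be identified from the rows of any vertex, and we get $p_F(S,\boldsymbol E)=a/\ell$.

Second, fix a vertex $w$. Return $\{V-w,\{w\}\}$ if some agent reports this partition, and the intersection otherwise. Every vertex other than $w$ can tell from its rows which case applies, while $w$ always receives its row in the intersection. Here $p_F(S,\boldsymbol E)=1/(|S|+1)$.

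### 3.4 Characterisation Results

If $F$ is fair, then $p_F(S,\boldsymbol E)=1$ for every class $S$ of $F(\boldsymbol E)$. So Theorem 5 has the following consequence.

**Corollary 6.** *Every class returned by a fair IIS rule for equivalence relations is a singleton, a stable set, or $V$.*

What remains free is the choice of where to cut the hierarchy of stable sets.

**Definition 8.** A **selection** is a set $\mathcal C$ of pairs $(S,\boldsymbol v)$, with $\boldsymbol v$ the view of $S$ in some profile, that satisfies three conditions:

1. $\mathcal C$ is closed under relabelling;
2. if $(S,\boldsymbol v)\in\mathcal C$, then $S=V$ or $S$ is stable according to $\boldsymbol v$;
3. if $S$ is the intersection of the $n$ entries of $\boldsymbol v$, then $(S,\boldsymbol v)\in\mathcal C$.

A set is *selected* in a profile if, together with its view, it belongs to $\mathcal C$. The **selection rule** $F_{\mathcal C}$ returns the maximal selected sets.

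The third condition says that the classes of $F_\cap(\boldsymbol E)$ are always selected. Selecting nothing else gives the intersection rule, and selecting exactly the stable sets gives the doubling rule.

**Theorem 7 (Characterisation Theorem).** *A rule for equivalence relations is unanimous, fair, and IIS if and only if it is a selection rule.*

*Proof.* ($\Leftarrow$) By Lemma 1 and the second condition, any two selected sets are nested or disjoint. By the third condition, the maximal ones form a partition, and the rule is unanimous. The first condition gives fairness. The class of $x$ is the largest selected set containing $x$. It is determined by the rows of $x$, as these determine the views of all sets containing $x$.

($\Rightarrow$) Given $F$, let $\mathcal C$ consist of the classes of $F(\boldsymbol E)$ and of $F_\cap(\boldsymbol E)$, paired with their views in $\boldsymbol E$, for all profiles $\boldsymbol E$. The first condition follows from fairness, and the third holds by construction. By unanimity, every singleton class of $F(\boldsymbol E)$ is a class of $F_\cap(\boldsymbol E)$. So the second condition follows from Corollary 6 and Lemma 1.

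By Lemma 3, applied to $F$ and to $F_\cap$, the sets selected in a profile $\boldsymbol E$ are exactly the classes of $F(\boldsymbol E)$ and those of $F_\cap(\boldsymbol E)$. By unanimity, the maximal ones are the classes of $F(\boldsymbol E)$. ∎

A standard measure of the quality of a consensus clustering $E$ is its total disagreement with the input,
$$D(E,\boldsymbol E)=\sum_{i\in\mathcal N}|E\mathbin{\triangle}E_i|.$$
One might expect different fair IIS rules to do best on different profiles. With one degenerate exception, this does not happen.

**Theorem 8 (Optimality Theorem).** *Let $F$ be a fair IIS rule for equivalence relations, and let $\boldsymbol E$ be a profile with $F(\boldsymbol E)\neq V\times V$. Then*
$$F(\boldsymbol E)\subseteq F^\star(\boldsymbol E)\qquad\text{and}\qquad D(F^\star(\boldsymbol E),\boldsymbol E)\leq D(F(\boldsymbol E),\boldsymbol E),$$
*and the inequality is strict unless the two outcomes coincide. If $F$ is grounded, then the condition $F(\boldsymbol E)\neq V\times V$ holds whenever no agent reports $V\times V$.*

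*Proof.* By Corollary 6, every class of $F(\boldsymbol E)$ lies inside a maximal stable set. This gives the inclusion. By Theorem 2, every edge in $F^\star(\boldsymbol E)\setminus F(\boldsymbol E)$ is accepted by a strict majority, so adding it strictly reduces $D$.

If no agent reports $V\times V$, then $V$ has the same view as in the profile $(\Delta,\dots,\Delta)$. A grounded rule does not return the class $V$ there, so by Lemma 3 it does not do so in $\boldsymbol E$. ∎

In particular, $F^\star$ is the unique coarsest rule among the fair IIS rules that return $V\times V$ only when a strict majority reports it. Some such proviso is needed, since a selection may accept $V$ as soon as one agent reports it.

## 4 Impossibility Results for Orders

In this section, we show that orders leave much less room. An *order class* is a class of preorders that contains all weak orders. In Section 4.1, we fix a unanimous, grounded, and IIS rule $F$ for an order class, and adapt Arrow's method of minimal decisive coalitions to it. Section 4.2 contains the two theorems, and Section 4.3 examines their assumptions.

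### 4.1 Patterns and Blocking Coalitions

It is convenient to work with the complements of rows.

**Definition 9.** A **pattern** is a tuple $\boldsymbol R=(R_1,\dots,R_n)$ of subsets of $V$ whose union $U(\boldsymbol R)$ is not $V$. It *occurs at $x$* in a profile $\boldsymbol E$ if $R_i=V\setminus E_i(x)$ for every agent $i$.

Given $\boldsymbol R$, let each agent $i$ rank $R_i$ above $V\setminus R_i$, with ties inside both sets. In this profile, $\boldsymbol R$ occurs at every vertex outside $U(\boldsymbol R)$. Any two such vertices are unanimously tied, so by unanimity and transitivity they have the same collective row. Together with IIS, this shows that there is a single function $g$ on patterns such that
$$V\setminus F(\boldsymbol E)(x)=g(\boldsymbol R)\qquad\text{whenever }\boldsymbol R\text{ occurs at }x\text{ in }\boldsymbol E.$$
Groundedness and unanimity give $\bigcap_i R_i\subseteq g(\boldsymbol R)\subseteq U(\boldsymbol R)$.

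**Definition 10.** Let $x\neq y$. Patterns $\boldsymbol R$ and $\boldsymbol Q$ are **compatible at $(x,y)$** if $x\notin U(\boldsymbol R)$, $y\notin U(\boldsymbol Q)$, and for every agent $i$,
$$R_i=Q_i\quad\text{or}\quad Q_i+y\subseteq R_i\quad\text{or}\quad R_i+x\subseteq Q_i .$$

In this case, there is a profile of weak orders in which $\boldsymbol R$ occurs at $x$ and $\boldsymbol Q$ at $y$. Indeed, let agent $i$ put the smaller of $R_i$ and $Q_i$ on her top level, the rest of the larger set on the next level, and all other vertices at the bottom, omitting empty levels.

We say that $\boldsymbol Q$ arises from $\boldsymbol R$ by *deleting $w$* if $Q_i\subseteq R_i-w$ whenever $w\in R_i$, and $Q_i=R_i$ otherwise. So an entry that loses $w$ may lose further vertices at the same time.

**Lemma 9 (Deletion Lemma).** *If $\boldsymbol Q$ arises from $\boldsymbol R$ by deleting $w$, then $g(\boldsymbol Q)\subseteq g(\boldsymbol R)$. If moreover $w\notin g(\boldsymbol R)$, then $g(\boldsymbol Q)=g(\boldsymbol R)$.*

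*Proof.* If $w\notin U(\boldsymbol R)$, then $\boldsymbol Q=\boldsymbol R$. Otherwise, choose $x\notin U(\boldsymbol R)$. The two patterns are compatible at $(x,w)$, so take a profile in which they occur at these vertices. As $x\notin U(\boldsymbol Q)$, the edge $(w,x)$ is accepted by unanimity. Transitivity then gives $g(\boldsymbol Q)\subseteq g(\boldsymbol R)$. If $w\notin g(\boldsymbol R)$, then $(x,w)$ is accepted too, which gives the reverse inclusion. ∎

Let $[z]^C$ be the pattern with entry $\{z\}$ for the agents in $C$ and $\emptyset$ for all others. For $j\in C$ and $y\neq z$, let $[z]^C_{j,y}$ be the same pattern with $y$ added to the $j$th entry. This is a pattern because $|V|\geq 3$.

**Definition 11.** A coalition $C$ **blocks** $z$ if $z\in g([z]^C)$.

The coalition $\mathcal N$ blocks every vertex and the empty coalition blocks none. So every vertex has a blocking coalition that is minimal under inclusion, and all such coalitions are nonempty.

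**Lemma 10 (Pivot Lemma).** *Let $C$ be a minimal coalition blocking $z$, let $j\in C$, and let $y\neq z$. Then $y\in g([z]^C_{j,y})$.*

*Proof.* Both $[z]^C$ and $[z]^{C-j}$ arise from $[z]^C_{j,y}$ by deleting $y$. If the claim failed, then by Lemma 9 all three patterns would have the same value under $g$. So $C-j$ would block $z$. ∎

### 4.2 Two Impossibility Theorems

**Theorem 11 (Veto Theorem).** *Let $F$ be a unanimous, grounded, and IIS rule for an order class. For every vertex $z$ there is an agent $j$ such that $F(\boldsymbol E)(x)\subseteq E_j(x)$ whenever all agents reject both $(x,z)$ and some other edge $(x,z')$. If $F$ is also anonymous, then $F(\boldsymbol E)(x)=F_\cap(\boldsymbol E)(x)$ at every vertex $x$ with two unanimously rejected outgoing edges.*

*Proof.* Let $j$ belong to a minimal coalition $C$ blocking $z$. Let $\boldsymbol R$ be the pattern occurring at $x$, so that every entry contains $z$ and $z'$. We must show that every $y\in R_j$ lies in $g(\boldsymbol R)$. For $y\in\{z,z'\}$, this follows from groundedness. Otherwise, $[z]^C_{j,y}$ arises from $\boldsymbol R$ by deleting $z'$, and Lemmas 9 and 10 give $y\in g(\boldsymbol R)$.

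If $F$ is anonymous, then every agent belongs to some minimal coalition blocking $z$. So the inclusion holds for all $j$, and unanimity gives equality with $F_\cap(\boldsymbol E)(x)$. ∎

With completeness, we can remove the condition on $x$.

**Theorem 12 (Dictatorship Theorem).** *For $|V|\geq3$, every unanimous, grounded, and IIS rule for weak orders is a dictatorship.*

*Proof.* Completeness of the outcome gives us the following principle:

$(\ast)$ If $\boldsymbol R$ and $\boldsymbol Q$ are compatible at $(x,y)$, then $y\notin g(\boldsymbol R)$ or $x\notin g(\boldsymbol Q)$.

First, we find the dictator. Suppose a minimal coalition $C$ blocking $z$ has distinct members $j$ and $k$. Choose $x$ and $y$ so that $x,y,z$ are distinct. Then $[z]^C_{j,y}$ and $[z]^C_{k,x}$ are compatible at $(x,y)$, and Lemma 10 contradicts $(\ast)$. So every vertex $z$ is blocked by some singleton $\{j_z\}$. If $j_x\neq j_y$, then $[y]^{\{j_y\}}$ and $[x]^{\{j_x\}}$ are compatible at $(x,y)$, again contradicting $(\ast)$. Hence there is one agent $j$ such that $\{j\}$ blocks every vertex.

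Second, we show that every coalition $C$ containing $j$ blocks every vertex $z$. Choose $x$ and $y$ as before, and define two patterns:

| | agent $j$ | agents in $C-j$ | other agents |
|---|---|---|---|
| $\boldsymbol R$ | $\{y,z\}$ | $\{z\}$ | $\emptyset$ |
| $\boldsymbol Q$ | $\{z\}$ | $\{x,z\}$ | $\emptyset$ |

They are compatible at $(x,y)$. The pattern $[y]^{\{j\}}$ arises from $\boldsymbol R$ by deleting $z$, so $y\in g(\boldsymbol R)$ by Lemma 9. By $(\ast)$, we get $x\notin g(\boldsymbol Q)$. Both $[z]^{\{j\}}$ and $[z]^C$ arise from $\boldsymbol Q$ by deleting $x$, so by Lemma 9 they have the same value under $g$. Thus $C$ blocks $z$.

Third, we show that $R_j\subseteq g(\boldsymbol R)$ for every pattern $\boldsymbol R$. Given $z\in R_j$, remove the other vertices from all entries, one vertex at a time. This sequence of deletions ends in a pattern $[z]^C$ with $j\in C$. By the second step and Lemma 9, we have $z\in g(\boldsymbol R)$.

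Finally, we show that $g(\boldsymbol R)\subseteq R_j$. As $g(\boldsymbol R)\subseteq U(\boldsymbol R)$, it suffices to exclude each $y\in U(\boldsymbol R)\setminus R_j$. Choose $x\notin U(\boldsymbol R)$. Put $Q_i=\emptyset$ if $y\in R_i$, and $Q_i=R_i+x$ otherwise. Then $\boldsymbol R$ and $\boldsymbol Q$ are compatible at $(x,y)$. By the third step, $x\in Q_j\subseteq g(\boldsymbol Q)$. So $(\ast)$ gives $y\notin g(\boldsymbol R)$.

Hence $g(\boldsymbol R)=R_j$ for all patterns, and $j$ is a dictator. ∎

Theorem 12 strengthens the graph formulation of Arrow's Theorem given by Endriss and Grandi (2017), which assumes IIE. The textbook formulation uses a different independence axiom, under which the decision on $(x,y)$ may also depend on the individual decisions on $(y,x)$.

By reversing all edges, we obtain the same two theorems for the dual axiom of *independence of irrelevant targets*, with incoming edges in place of outgoing ones.

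### 4.3 Limits of the Impossibility Theorems

The next examples show that the assumptions cannot be weakened in the most obvious ways. In the first two, unanimity, groundedness, fairness, and IIS are immediate, so we only check transitivity.

**Example 3 (One rejected edge is not enough).** Let $n\geq3$, and consider all preorders. Call $x$ *exceptional* if a strict majority reports the same row $S$ for $x$, with $|S|\geq|V|-1$. Give $x$ the collective row $S$ in this case, and its row in the intersection otherwise.

Suppose $(x,y)$ is accepted. We must show that the collective row of $y$ lies inside that of $x$. This is trivial if the latter is $V$. If $x$ is exceptional with row $V-z$, then the majority reporting this row rejects $(y,z)$. Every accepted edge has majority support, so $(y,z)$ is rejected.

If $x$ is not exceptional, then $E_i(y)\subseteq E_i(x)$ for all $i$, and it suffices to show that $y$ is not exceptional either. Suppose it is, with row $S$. The majority reporting $S$ for $y$ then reports $S$ for $x$ if $x\in S$, and $V$ for $x$ if $x\notin S$. Either way, $x$ would be exceptional.

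Now let one agent report the row $\{x\}$ for $x$, while all others report $V-z$. Then $(x,z)$ is unanimously rejected, and that agent is overruled, whoever she is.

**Example 4 (Greatest elements are not enough).** Give $x$ the row $V$ if some agent does, and its row in the intersection otherwise. In the second case, every collective successor $y$ of $x$ satisfies $E_i(y)\subseteq E_i(x)\neq V$ for all $i$. So $y$ also receives its row in the intersection, and the outcome is transitive. This is an anonymous rule for the preorders that have a greatest element. Hence this property cannot replace completeness in Theorem 12, in contrast to what happens under pairwise independence (Pini et al., 2009).

**Example 5 (Two rows are too many).** Rank the vertices by their Borda scores $\sum_i|E_i(x)|$. This is a unanimous, grounded, and fair rule for weak orders. It decides $(x,y)$ from the rows of $x$ and $y$ alone.

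## 5 Applications in Artificial Intelligence

We now return to two of the scenarios from the introduction.

### 5.1 Consensus Clustering

The doubling rule can be computed efficiently, and separately for each data point. Let $S$ be stable and $x\in S$. For $y\in S$, we have $s(\{x,y\})\leq s(S)$. For $z\notin S$, inequality (1) gives $s(\{x,z\})\geq s(S+z)-s(S)>s(S)$. Therefore
$$S=\{y\in V: s(\{x,y\})\leq s(S)\}.$$
In particular, stable sets are Apresjan clusters for the dissimilarity $s(\{x,y\})$: each member is closer to all other members than to any outsider. To find the class of $x$, we test the set $\{y: s(\{x,y\})\leq t\}$ for stability, for each integer $0\leq t<n/2$. This takes $O(n^2|V|)$ steps in total.

The rule also corrects errors.

**Proposition 13.** *Let $E$ be an equivalence relation. Suppose that each of its classes is split by fewer than $n/4$ agents, and that each pair of vertices from different classes is split by at least $n/2$ agents. Then $F^\star(\boldsymbol E)=E$.*

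*Proof.* For a class $S$ of $E$ and $z\notin S$, we have $2s(S)<n/2\leq s(S+z)$. So $S$ is stable and no proper superset is. ∎

By contrast, the intersection rule loses a cluster as soon as one agent splits it. Still, IIS has a price. If three agents report $xyz$, $xy\,|\,z$, and $x\,|\,y\,|\,z$, then the majority graph is the partition $xy\,|\,z$, but $\{x,y\}$ is unstable. By Theorem 5, every IIS rule misses the majority partition on at least half of the relabellings of this profile.

### 5.2 Group Knowledge

Read $V$ as a set of possible worlds, and say that the group knows $X\subseteq V$ at $x$ if $F(\boldsymbol E)(x)\subseteq X$. Equivalence relations then model S5 knowledge, and preorders model S4 knowledge. IIS says that what the group knows at a world depends only on what its members know there. Of the three standard notions of group knowledge, mutual knowledge fails to preserve transitivity and common knowledge violates IIS. Distributed knowledge, which corresponds to $F_\cap$, meets both requirements.

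For S4, Theorem 11 shows that any unanimous, grounded, and anonymous IIS notion coincides with distributed knowledge wherever two worlds are ruled out by everybody. For S5 and $n\geq3$, the doubling rule provides an alternative. Since $F^\star(\boldsymbol E)\subseteq F_{\mathit{maj}}(\boldsymbol E)$ and any two strict majorities intersect, the group knows whatever a strict majority of its members knows. By Theorem 8, this is also the most cautious fair and grounded IIS notion: provided no agent is completely ignorant, whatever the group knows under $F^\star$ it knows under all of them.

## 6 Conclusion

We have studied what happens to the Arrovian impossibilities of graph aggregation when graphs are aggregated vertex by vertex. For weak orders the dictatorship result survives, and for preorders a veto survives at vertices with two unanimously rejected outgoing edges. For equivalence relations, a new family of fair rules appears, all of them obtained by cutting the hierarchy of stable sets.

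Preorders and equivalence relations are both contagious and implicative in the sense of Endriss and Grandi. So these meta-properties do not determine what is possible under IIS, and it would be interesting to find some that do. Our proofs for orders make use of ties, which leaves partial orders and acyclic graphs as natural cases to examine next.
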